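# Laying out bounded-degree planar graphs with wires of length $O(\sqrt{n/\log n})$

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that every $n$-vertex planar graph of bounded degree has a VLSI layout in which all wires have length $O(\sqrt{n/\log n})$. This meets Leighton's lower bound of 1981, and improves the upper bound $O(\sqrt n\log n/\log\log n)$ of Bhatt and Leighton. The same layout has area $O(n\log n)$. More generally, a bounded-degree graph that excludes a fixed minor and has treewidth at most $t$ can be laid out with wires of length $O(\sqrt{n\log t}/\log n)$ in area $O(n\log t)$. Both bounds are optimal in the worst case, for every $2\le t\le n$.

## 1 Introduction

A *layout* of a graph [18] places its vertices at distinct points of the square grid, and draws its edges as edge-disjoint grid paths, called *wires*. Wires may cross, but may not pass through other vertices. A vertex of degree above four occupies a box of constant size. The *area* is that of the enclosing rectangle. Area governs the cost of a chip, and the longest wire limits its speed. We determine, up to a constant factor, the worst-case length of the longest wire for planar graphs of bounded degree.

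**Theorem 1.1** *Fix $h$ and $\Delta$, and let $2\le t\le n$. Every $n$-vertex $K_h$-minor-free graph of maximum degree at most $\Delta$ and treewidth at most $t$ has a layout of area $O(n\log t)$ whose wires all have length $O(\sqrt{n\log t}/\log n)$. For each $n$ and $t$, some planar graph of bounded degree shows that neither bound can be improved.*

Taking $t=n$ gives the bound in the title. The theorem concerns the existence of layouts; we do not analyze running times.

Circuit layout is a principal reason for studying planar separators, and it is the main application named by Garg, Saran and Vazirani [5] for their factor 2 algorithm. Using the separators of Lipton and Tarjan [10], Leiserson [9] and Valiant [19] laid out planar graphs of bounded degree in area $O(n\log^2 n)$. Bhatt and Leighton [4] obtained this area with wires of length $O(\sqrt n\log n/\log\log n)$. We know of no published improvement. In the other direction, Leighton [8] constructed planar graphs that need area $\Omega(n\log n)$ and a wire of length $\Omega(\sqrt{n/\log n})$. For complete binary trees, Paterson, Ruzzo and Snyder [15] showed that the right wire length is $\Theta(\sqrt n/\log n)$, which agrees with Theorem 1.1 for constant $t$.

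The size of separators cannot by itself close this gap. The mesh of trees has a recursive decomposition by square-root separators, and it needs a wire of length $\Omega(\sqrt n\log n/\log\log n)$ [8].

Our first idea is to use *thick* cuts. Roughly, a thick cut consists of $\Theta(\log n)$ successive edge-disjoint cuts of small average size. Its two sides can be pulled far apart by stretching each of these cuts a little. We obtain thick cuts from the spreading weights of Kelner, Lee, Price and Teng [6] and the decompositions of Klein, Plotkin and Rao [7]. We route them through random intermediate points, as in the mesh routing of Maggs et al. [11].

This reduces the problem to laying out pieces of $O(n/\log^2 n)$ vertices. With the Leiserson–Valiant bound for the pieces it gives wires of length $O(\sqrt n)$. To gain the last factor we prove the optimal area bound for the pieces. Here we use circle packing, as Miller et al. [13] did for separators, and a Whitney-type covering argument. Our second idea is to insert drawings into one another by an optimal transport map, which wastes no area on their shapes. The map is the one behind McCann's proof of the Brunn–Minkowski inequality [12].

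Section 3 derives the upper bounds from two theorems. The first is proved in Sections 4 and 5, and the second in Sections 6 to 8. Section 8 also gives the tight examples.

## 2 Preliminaries

Let $G=(V,E)$ be $K_h$-minor-free with maximum degree at most $\Delta$. Constants may depend on $h$ and $\Delta$. We assume that $h\ge5$ and that $n$ is large. An edge *leaves* a set if exactly one of its ends is in the set.

A *routing* of $G$ in a graph $H$ maps vertices to vertices and edges to paths joining the images of their ends, so that each vertex of $H$ is used by $O(1)$ vertices and paths. Routings can be composed. A routing in a grid becomes a layout when each grid point is replaced by a large enough square of constant size, and this multiplies lengths by $O(1)$.

A *cross* is the union of a horizontal and a vertical grid segment that meet. To *deal crosses* to $O(S)$ objects in an $S\times S$ square is to give each a row and a column, using each row and column $O(1)$ times.

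We use the following results.

* **(R1)** [2] Deleting $O(n/\sqrt r)$ edges of $G$ leaves components with at most $r$ vertices.
* **(R2)** [6] Let $2\le r\le N$. An $N$-vertex $K_h$-minor-free graph, of any degree, has vertex weights $\omega\ge0$ with $\sum_v\omega(v)^2=O(N/r)$ such that any $r$ vertices include two at distance more than 3. Here the length of a path is the total weight of its vertices.
* **(R3)** [7, 1] A $K_h$-minor-free graph with edge lengths has a random partition into sets of diameter at most 1, such that any given ball of radius $\gamma$ is split with probability $O(\gamma)$. Distances are measured in the whole graph.
* **(R4)** [20] $G$ can be drawn in the plane with $O(n)$ crossings.
* **(R5)** [9, 19] An $N$-vertex tree of maximum degree 3 has a routing in a grid of side $O(\sqrt N)$.

**Lemma 2.1** *Consider a rooted tree with node weights of total $W$, a set of $a$ marked nodes, and a number $r>0$. The marked set can be extended to $O(a+W/r)$ nodes so that each component of unmarked nodes has weight at most $r$ and at most one marked child.*

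**Proof:** Working upwards, mark a node whenever the unmarked subtree hanging from it has weight more than $r$. Then close the marked set under least common ancestors, which at most doubles it. A component with two marked children would contain their least common ancestor. ■

**Lemma 2.2** *Suppose $G$ has treewidth at most $t$, and $t<r\le n$. Then $V$ has a partition into $O(n/r)$ parts of size $O(r)$, indexed by the nodes of a tree of maximum degree 3, such that each tree edge separates the ends of $O(t)$ edges of $G$.*

**Proof:** Take a binary tree decomposition, and assign each vertex to one bag containing it. If a tree edge separates the assigned bags of two adjacent vertices, one of the two lies in both bags of that tree edge. Apply Lemma 2.1, weighting each bag by its assigned vertices, and contract the unmarked components. ■

## 3 Overview of the layout using cell maps

We divide the chip into a $q\times q$ array of *cells*. A *cell map* assigns each vertex to a cell.

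**Theorem 3.1** *For some $q=\Theta(\log n)$, there is a cell map of $G$ in which adjacent vertices go to cells at distance $O(1)$, each cell receives $O(n/q^2)$ vertices, and $O(\sqrt{n/q})$ edges leave each cell. If $G$ has treewidth at most $n^{0.1}$, the last bound can be replaced by $O(n^{0.45})$.*

**Theorem 3.2** *If $G$ has treewidth at most $t$, where $t\ge2$, then it has a routing in a grid of side $O(\sqrt{n\log t})$.*

Theorem 3.2 says nothing about path lengths. The next lemma shortens the paths while joining the cells.

**Lemma 3.3** *Given a cell map, suppose each edge between different cells is assigned a path of at most $p$ cells, $p\ge1$. Suppose each cell lies on $O(S)$ of these paths, and the subgraph induced in each cell has a routing in a grid of side $O(S)$. Then $G$ has a routing in a grid of side $O(qS)$ with all paths of length $O(pS)$.*

**Proof:** Consider the routing of one cell. For each edge leaving the cell, insert a new column next to its end, and give the edge a path along the row of that end to the new column, and then up out of the grid. The side is still $O(S)$, and each point is still used $O(1)$ times.

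Call a path *special* if it is one of these new paths or visits more than $S$ points. There are $O(S)$ special paths. Put a unit source at each end of a special path that is a vertex of $G$.

For a set $A$ of grid points, let $out(A)$ count the unit steps to the right or upwards that leave $A$, including steps out of the grid. There are $2\,out(A)$ steps leaving $A$ in all four directions. Also $|A|=O(S)\cdot out(A)$, since each row meeting $A$ contributes to $out(A)$. Hence $O(out(A))$ special paths leave $A$, and $O(|A|/S)=O(out(A))$ lie inside $A$. By the max-flow min-cut theorem, all sources can be joined to the top or right side by paths that move only right and up, with each step used $O(1)$ times. These paths have length $O(S)$. They replace the special paths.

Arrange the cells as equal squares of side $O(S)$. In each square, deal crosses to the edges that are special in it or pass through it, and extend the crosses over the neighboring squares. The crosses of an edge in consecutive cells then meet. Join a path that ends on the top side to its cross along a column, and one that ends on the right side along a row. Each edge now has a connected set of $O(pS)$ points containing its ends, and each point is used $O(1)$ times. ■

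**Proof:** (of the upper bounds in Theorem 1.1) Take the cell map of Theorem 3.1, and put $S=\sqrt{n\log t}/q$. Whether or not $t\le n^{0.1}$, only $O(S)$ edges leave each cell. By Theorem 3.2, each cell has a routing in a grid of side $O(S)$. Apply Lemma 3.3 with $p=O(1)$. ■

## 4 Controlling most edges suffices

**Lemma 4.1** *Let $q=O(\log n)$. Suppose that in a cell map $\varphi$, all but $O(n^{0.41})$ edges have their ends at distance $O(1)$. By moving $O(n^{0.45})$ vertices, we can make this true of every edge.*

**Proof:** Index the cells by $\{0,\dots,q-1\}^2$, and let $B$ be the set of ends of the exceptional edges. Replace each coordinate $\varphi_i(v)$ by
$$\min\big(\varphi_i(v),\;M\cdot dist_G(v,B)\big),$$
where $M$ is a constant. Exceptional edges now have both ends at the origin, and other edges still have their ends at distance $O(1)$. At most $|B|(\Delta+1)^{q/M}$ vertices move. For large $M$ this is $O(n^{0.45})$. ■

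This settles the second statement of Theorem 3.1. Apply Lemma 2.2 with $r=n/q^2$, put $O(1)$ parts in each cell, and treat the $O(q^2n^{0.1})$ edges between parts as exceptional.

## 5 Finding thick cuts

In general even one balanced cut has too many edges to be treated as exceptional. Put
$$g=\lceil(\log n)^{1/8}\rceil,\qquad k=g^2,\qquad q=g^8,\qquad \tau=n^{-0.4}.$$

A *thick cut* of $U\subseteq V$ is a partition of $U$ into $k$ parts, possibly empty, together with a function $\eta:U\to\{0,\dots,q\}$. An edge of $G[U]$ is *sloped* if $\eta$ differs at its ends. It is *faulty* if the difference exceeds 1, or if it joins two parts and $\eta$ is not $q$ at both ends.

**Lemma 5.1** *Let $Z\subseteq U\subseteq V$. There is a random thick cut of $U$ such that*

1. *each part has $O(|U|/k+k)$ vertices, of which $O(|Z|/k+k)$ are in $Z$;*
2. *$\Pr[\eta(v)>0]=O(\tau)$ for each $v\in U$;*
3. *the expected number of sloped edges is $O(q\sqrt{k|U|})$;*
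4. *the expected number of faulty edges is $O(kq^2/\tau)$.*

**Proof:** We first find edge lengths $\ell$ on $G[U]$, with $\sum\ell_e^2=O(k)$, under which every set of diameter at most 1 has $O(|Z|/k+k)$ vertices of $Z$. We may assume $|Z|\ge k$. Attach $M$ new leaves to each vertex of $Z$, with $M\ge|U|$. Apply (R2) with $r=M\lceil|Z|/k\rceil$, and set $\ell_{uv}=\omega(u)+\omega(v)$.

Only $O(k)$ vertices have weight above 1. Given a subset of $Z$ of diameter at most 1, discard the $O(k)$ members that have such a weight or have a leaf with such a weight. The leaves of the remaining members are pairwise within distance 3. So fewer than $\lceil|Z|/k\rceil$ members remain, as required.

Do the same with $U$ in place of $Z$, add the two length functions, and take the partition given by (R3). Measure a set $X$ by
$$\frac{|X|}{|U|/k+k}+\frac{|X\cap Z|}{|Z|/k+k}.$$
Each set of the partition has measure $O(1)$, and the total is at most $2k$. Merging the sets greedily into $k$ parts gives (1).

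Let $d(v)$ be the distance from $v$ to the nearest vertex outside its set, before merging. Across an edge $e$, the value of $d$ changes by at most $\ell_e$. Pick $\xi$ uniformly from $[0,1)$, and let $\eta(v)$ be $\lfloor q(2-d(v)/\tau)+\xi\rfloor$, truncated to $[0,q]$. Thus $\eta(v)=q$ if $d(v)\le\tau$, and $\eta(v)=0$ if $d(v)\ge2\tau$. This gives (2).

An edge $e$ can be sloped or faulty only if the ball of radius $2\tau+\ell_e$ around one of its ends is split, which has probability $O(\tau+\ell_e)$. Given the partition, $e$ is sloped with probability at most $\min(1,q\ell_e/\tau)$. So it is sloped with probability $O(q\ell_e)$, and (3) follows by Cauchy–Schwarz. Finally, $e$ can be faulty only if $\ell_e>\tau/q$, and then $\tau+\ell_e\le2q^2\ell_e^2/\tau$. This gives (4). ■

### 5.1 Turning thick cuts into a cell map

By (R1), partition $V$ into *patches* of at most $n^{0.4}$ vertices, with $O(n^{0.8})$ edges between patches. Call these edges *seams*.

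We build a complete $k$-ary tree of depth 8 whose nodes are vertex sets, with root $V$. For a node $U$, let $Z(U)$ consist of the vertices of $U$ incident to an edge that is sloped at a proper ancestor of $U$. Apply Lemma 5.1 to $U$ and $Z(U)$ to get the children of $U$ and a function $\eta_U$. By Markov's inequality, we can fix an outcome in which four counts are each at most five times their expectation: sloped edges, faulty edges, vertices with $\eta_U>0$, and ends of seams with $\eta_U>0$.

By induction, a node $W$ of depth $j\ge1$ satisfies
$$|W|=O(n/g^{2j}),\qquad |Z(W)|=O(q\,g^{2-j}\sqrt n).\tag{1}$$
For the second bound, if $U$ is the parent of $W$, then $Z(W)$ has $O(|Z(U)|/k+k)$ vertices of $Z(U)$ and $O(q\sqrt{k|U|})$ new ones.

Let $U_0,\dots,U_8$ be the nodes containing a vertex $v$. Define its *height* to be
$$y(v)=\max_{0\le i<8}\,(8-i)\,\eta_{U_i}(v).$$
Only $O(\tau n)$ vertices have positive height. Call an edge *exceptional* if it is faulty at some node, or is a seam with an end of positive height. There are $O(q^4/\tau+\tau n^{0.8})=O(n^{0.41})$ exceptional edges. Call the others *good*.

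Subdivide each tree edge into $q$ *steps*, and let $\psi(v)$ be the point $y(v)$ steps above the leaf containing $v$. An edge $uv$ *crosses* the steps between $\psi(u)$ and $\psi(v)$.

**Lemma 5.2** *A good edge crosses at most 8 steps. If it crosses a step between a node $W$ and its parent, then its ends are in $Z(W)$.*

**Proof:** Let the edge be $uv$. Suppose $u$ and $v$ lie in different children of a node $U_i$. Then $\eta_{U_i}=q$ at both, so $\psi(u)$ and $\psi(v)$ are at or above $U_i$, and deeper nodes do not affect the heights. Hence, whether or not $u$ and $v$ share a leaf, both points lie above both leaves, and the heights are determined by nodes containing both ends. Since $uv$ is not faulty, the heights differ by at most 8.

Now suppose $y(u)>y(v)$ and the edge crosses a step just above a node $W$ of depth $j$. Then $u,v\in W$ and $y(u)>(8-j)q$. So the maximum defining $y(u)$ is attained at a proper ancestor of $W$. The edge is sloped there, because $y(v)<y(u)$. ■

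**Proof:** (of Theorem 3.1) For a patch $X$ and a node $W$ of depth $j\ge1$, let $c(X,W)$ be the average, over the $q$ steps between $W$ and its parent, of the number of good edges inside $X$ that cross the step. By Lemma 5.2 and (1),
$$\sum_X c(X,W)=O(g^{2-j}\sqrt n),\qquad \sum_W c(X,W)=O(n^{0.4}).\tag{2}$$
At least $q/2$ of these steps are crossed by at most $2c(X,W)$ such edges. Call them *cheap* for $X$.

Give the root the whole array of cells, and divide the square of each node equally among its $g^2$ children. Each leaf gets one cell. Every patch $X$ now draws the tree in the array, independently of the other patches:

* It picks a uniformly random cell in the square of each node.
* It joins the cell of each node to that of its parent, first along a row and then along a column.
* It maps the subdivided tree edge monotonically onto this path, advancing at most 4 cells at each cheap step and staying still at the other steps.

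The last rule can be met because the path has length less than $2q$. For $v\in X$, let $\varphi(v)$ be the image of $\psi(v)$.

A vertex of height 0 goes to the cell of its leaf, so each cell receives $O(n/q^2+\tau n)=O(n/q^2)$ vertices. A good seam has both ends at height 0, hence in the same leaf and the same cell. A good edge inside a patch has its ends at distance at most 32.

It remains to count the good edges leaving a cell $x$. Such an edge lies in a patch $X$, and crosses a cheap step that has exactly one end mapped to $x$. Each tree edge has at most two such steps. So the count is at most
$$\sum_X\sum_W 4\,c(X,W)\cdot\mathbf 1[\text{the path of $X$ from $W$ to its parent contains }x].$$
At depth $j$, only the $g^2$ nodes whose parent's square contains $x$ can contribute. For each of them, the path contains $x$ with probability at most $2g^j/q$. By (2), the expectation of the sum is $O(g^4\sqrt n/q)=O(\sqrt{n/q})$. The contributions of different patches are independent, and each is $O(n^{0.4})$. By the Chernoff bound, some outcome makes the sum $O(\sqrt{n/q})$ for all $q^2$ cells.

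Finally apply Lemma 4.1, which changes the counts of vertices and edges by $O(n^{0.45})$. ■

## 6 Finding a mesh tree

We turn to Theorem 3.2, beginning with planar graphs.

A *mesh* is an $m\times m$ grid graph, where $m$ is a power of two. Its *blocks* are the mesh itself, its quadrants, their quadrants, and so on down to single vertices. We write $|Q|$ for the side of a block $Q$.

A *mesh tree* is built from a rooted tree of disjoint meshes. Each non-root mesh $M$ has a *socket*, which is a block $Q$ of the parent mesh with $2\le|Q|\le|M|$. The top row of $Q$ is matched, in order, to the first $|Q|$ vertices of the top row of $M$. The sockets in a mesh are disjoint.

**Theorem 6.1** *A connected planar graph of bounded degree has a routing in a mesh tree with $O(n)$ vertices.*

In this section we use the maximum norm, so the ball $B(x,r)$ is a square. Put $\theta=10^{-3}$.

**Lemma 6.2** *After each edge is subdivided $O(1)$ times, the graph has a drawing in the plane and a positive $\theta$-Lipschitz function $f$ such that each edge at a vertex $v$ has length at most $f(v)$, and each square $B(x,f(x))$ contains $O(1)$ vertices.*

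**Proof:** Extend $G$ to a simple triangulation of bounded degree, by lining each face with a cycle of new vertices and triangulating the inside of that cycle in a zigzag. Add a few nested triangles, so that $G$ is at distance at least 3 from the outer face. By Koebe's theorem, the triangulation is the tangency graph of a disc packing. Join the centers by segments.

The ring lemma [16] says that a disc surrounded by $O(1)$ discs is at most a constant factor larger than each of them. So the triangles at vertices of $G$ have angles bounded below, and adjacent edges of $G$ have comparable lengths. For an edge $e$ of $G$, the piecewise linear function that is 1 at the ends of $e$ and 0 at all other vertices is $O(1/|e|)$-Lipschitz. Hence every edge disjoint from $e$ is at distance $\Omega(|e|)$ from it.

Let $f(x)$ be $\theta$ times the least $r$ for which $B(x,r)$ meets two disjoint edges of $G$; this $r$ is the local feature size of [17]. By the above, $f=\Omega(|e|)$ along $e$. So cutting each edge into $O(1)$ equal parts gives the first property. The square $B(x,f(x))$ meets only pairwise adjacent edges of the original graph, which gives the second. ■

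It suffices to route the subdivided graph. Scale the drawing so that the minimum of $f$ over the vertices is 2.

### 6.1 Clustering

Fix a large constant $\Lambda$, put $a=\Lambda^{3/4}$, and then fix a large constant $\beta\ge\Delta$. After stage $j$ we have a $\theta$-Lipschitz function $f_j\ge f$ and a partition of the vertices into *items*. An item is a *cluster* or a single *free* vertex. It has a center $x$ and a radius $\ell=f_j(x)$. We maintain:

* **(I1)** A free vertex $v$ is its own center, and $f_j(v)=f(v)>\Lambda^j$.
* **(I2)** The squares $B(x,\ell)$ of the clusters are disjoint.
* **(I3)** The vertices of an item, and their neighbors, lie in $B(x,10\ell)$.
* **(I4)** At most $\beta\ell/\Lambda^j$ edges leave an item.

At stage 0 all vertices are free, and $f_0=f$. The invariants have two consequences, with constants independent of $\Lambda$ and $\beta$.

**(A)** *A point $z$ lies in $B(x,100\ell)$ for only $O(1)$ items.* Indeed, their radii are within a factor 1.2 of $f_j(z)$. So (I2) bounds the number of clusters among them, and Lemma 6.2 the number of free vertices.

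**(B)** *If an edge joins items $(x,\ell)$ and $(x',\ell')$, then $\ell'\le1.03\ell$ and $|x-x'|\le21\ell$.* This follows from $|x-x'|\le10(\ell+\ell')$ and the Lipschitz condition.

In stage $j$, the *seeds* are the current clusters and the free vertices with $f(v)\le\Lambda^j$. Define
$$R(z)=\max_{I}\Big(a\sqrt{\textstyle\sum_{i\in I}\ell_i^2}-\theta\max_{i\in I}|x_i-z|\Big),$$
where $I$ ranges over the nonempty sets of seeds. This function is $\theta$-Lipschitz. Put $f_j=\max(f,R)$.

Call an item *active* if $R>f$ at its center. Every seed is active, since $R(x_i)\ge a\ell_i$. Let $Y$ be a maximal set of active centers whose squares $B(y,R(y))$ are disjoint. Every active center is then within $3R(y)$ of some $y\in Y$.

For each $y\in Y$ we choose below a number $\rho_y\in[3R(y),4R(y)]$. Order $Y$. Each item joins the first $y$, if any, for which its center lies in $B(y,\rho_y)$. The items joining $y$, if there are any, form a new cluster with center $y$ and radius $R(y)$.

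Let $e_j$ be the sum of $(\ell/\Lambda^j)^2$ over the clusters after stage $j$.

**Lemma 6.3** *The numbers $\rho_y$ can be chosen so that the invariants hold. Moreover, $\sum_je_j=O(n)$.*

**Proof:** An item that joins no cluster is inactive, which gives (I1), and (I4) for free vertices. Condition (I2) is immediate.

Fix $y\in Y$ and write $R=R(y)$. Every old item has $\ell_i\le f_j(x_i)\le R+\theta|x_i-y|$. For a seed, the same bound holds for $a\ell_i$. Thus the items joining $y$, and their neighbors, lie in $B(y,6R)$. This gives (I3).

Say that $y$ *cuts* item $i$ if $\big||x_i-y|-\rho_y\big|\le21\ell_i$. Such an item has $\ell_i\le1.03R$ and lies in $B(y,26R)$. We bound the number of edges leaving the items cut by $y$.

1. By the definition of $R$, the seeds centered in $B(y,26R)$ have $\sum\ell_i^2\le2R^2/a^2$. A uniformly random $\rho_y$ cuts seed $i$ with probability at most $42\ell_i/R$. Choose $\rho_y$ so that the cut seeds have $\sum\ell_i\le84R/a^2$. By (I4), at most $84\beta\Lambda^{-1/2}R/\Lambda^j$ edges leave them.
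2. Any other cut item is a free vertex with $\ell_i>\Lambda^j$. Its square $B(x_i,100\ell_i)$ contains a length at least $\Lambda^j$ of the boundary of $B(y,\rho_y)$. By (A), there are $O(R/\Lambda^j)$ such vertices.

Now suppose an edge leaves the cluster of $y$, going from item $i$ to item $i'$. Some square $B(y',\rho_{y'})$ contains exactly one of $x_i,x_{i'}$. By (B), $y'$ cuts $i$. Moreover $|y-y'|\le26R+4R(y')$, so $R(y')$ is within a factor 1.1 of $R$. By disjointness there are only $O(1)$ possible $y'$. The number of edges leaving the cluster is therefore
$$O(\beta\Lambda^{-1/2}+1)\cdot R/\Lambda^j,$$
with a constant independent of $\Lambda$ and $\beta$. This gives (I4) when these are large.

For the last claim, give seed $i$ mass $\ell_i^2$ at $x_i$. If $R(z)>0$, then $z$ is the center of a square whose area is at most $4a^2/\theta^2$ times the mass in it. By the Vitali covering lemma, the set $\{R>0\}$ has area $O(a^2)$ times the total mass. This set contains the disjoint squares $B(y,R(y))$. So, if $n_j$ free vertices are seeds in stage $j$,
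$$e_j\le O(a^2)\,(e_{j-1}/\Lambda^2+n_j)\le e_{j-1}/2+O(n_j).$$
Since $\sum n_j=O(n)$, the claim follows. ■

Eventually no vertex is free, and $e_j\to0$. By (I4) and connectivity, a single cluster then remains. We stop as soon as this happens.

### 6.2 Routing through the clusters

**Proof:** (of Theorem 6.1) Let $C$ be a cluster formed in stage $j$, with center $y$ and radius $R$. Put $\lambda=\Lambda^{j-1}/(8\beta)$. An item of $C$ with radius $\ell$ has at least one and at most $\ell/(8\lambda)$ leaving edges. In particular $\ell\ge8\lambda$.

Give $C$ a mesh of spacing $\lambda$ and side $O(R/\lambda)$ that covers $B(y,100R)$. By Lemma 6.3, the meshes have $O(n)$ vertices in all. For each cluster $(x,\ell)$ among the items of $C$, choose as socket a block inside $B(x,\ell)$ with side between $\ell/(4\lambda)$ and $\ell/(2\lambda)$. The sockets are disjoint by (I2), and each is smaller than the mesh plugged into it. Map each free item of $C$ to a nearest mesh vertex.

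Each edge leaving an item $(x,\ell)$ of $C$ gets a cross spanning $B(x,25\ell)$. For a free item, the cross passes through its image. For a cluster, number the leaving edges. The $i$th edge uses the $i$th row and column of the socket. It also gets the $i$th matching edge, and the whole $i$th row and column of the mesh plugged in. By (A), each mesh vertex is used $O(1)$ times. By (B), the two crosses of an edge between items of $C$ meet.

It remains to connect an edge that leaves $C$ to its own full row and column in the mesh of $C$. By the proof of Lemma 6.3, the center of its item $(x,\ell)$ is within $21\ell$ of one of $O(1)$ axis-parallel lines depending only on $C$. Take the arm of its cross perpendicular to this line, and extend it across the mesh. If the extension passes through a mesh vertex $z$, then the projection of $z$ on the line lies in $B(x,21\ell)$. By (A), only $O(1)$ extensions pass through $z$.

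Each edge now has a connected subgraph containing the images of its ends. Choose a path in it. ■

## 7 Laying out a mesh tree

**Theorem 7.1** *A mesh tree $H$ with $N$ vertices has a routing in a grid of side $O(\sqrt{N\log N})$.*

The recursion will have logarithmic depth, so it cannot lose a constant factor in area at each level. We therefore prove a stronger statement, in which a drawing must fit any convex shape. Distances are now Euclidean.

A *drawing* of $U\subseteq V(H)$ assigns a point to each vertex of $U$, and a polygonal wire to each edge with an end in $U$. The wire of an edge inside $U$ joins its ends. The wire of an edge leaving $U$ runs from its end to infinity.

We call $U$ *$(s,w)$-pliable* if, for every convex polygon $\Omega$ of area at least $s^2$, it has a drawing in which

* **(P1)** the vertices and the bounded wires lie within distance $w$ of $\Omega$;
* **(P2)** a unit disc meets at most 200 wires, and at most 100 if its center is farther than $w$ from $\Omega$.

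We call $w$ the *margin*; it may always be increased. A single vertex is $(1,1)$-pliable, since $H$ has degree at most 6.

### 7.1 Inserting drawings into a floor plan

Let $U$ be partitioned into sets $U_i$, where $U_i$ is $(s_i,w_i)$-pliable and $s_i>0$. A *floor plan* consists of squares $S_i$ with centers $x_i$, pairwise more than 2 apart, and a set $W_e$ for each edge $e$ that leaves some $U_i$. Each $W_e$ is a connected finite union of segments and rays, and is unbounded exactly when $e$ leaves $U$. We require:

* **(F1)** If $e$ leaves $U_i$, then $W_e$ contains a *ring* of $S_i$, that is, the boundary of a smaller concentric square.
* **(F2)** The closed disc of radius $w_i+1$ around $x_i$ lies in $S_i$ and meets no $W_e$.
* **(F3)** A unit disc meets at most 100 of the sets $W_e$.

**Lemma 7.2** *Suppose the squares and the bounded sets $W_e$ of a floor plan lie within distance $w-1$ of a segment of length $L\ge0$. Then $U$ is $(s,w)$-pliable, where*
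$$s=L+\sqrt{\textstyle\sum_is_i^2}.$$

**Proof:** Let $\Omega$ have area at least $s^2$, and hence diameter at least $s$. Put $\alpha=L/s$. Move the floor plan rigidly so that its segment lies in $\alpha\Omega$. The polygon $\Omega'=(1-\alpha)\Omega$ has area at least $\sum s_i^2$, and $\alpha\Omega+\Omega'=\Omega$ by convexity.

Given numbers $b_i$, define $\Phi(y)=\max_i(\langle x_i,y\rangle-b_i)$ on $\Omega'$. Let $\Omega_i$ be the convex polygon on which index $i$ attains the maximum. By the theorem of Aurenhammer, Hoffmann and Aronov [3], the $b_i$ can be chosen to give the $\Omega_i$ any prescribed positive areas that sum to the area of $\Omega'$. Choose them so that $\Omega_i$ has area at least $s_i^2$.

For $z$ in the plane, let $y(z)$ minimize $\Phi(y)+|z-y|^2/2$ over $\Omega'$, and put $\pi(z)=z-y(z)$. By Moreau's theorem [14], $\pi$ is 1-Lipschitz, and $\pi(z)=x$ exactly when $z-x$ maximizes $\langle x,\cdot\rangle-\Phi$ over $\Omega'$. So each fiber $\pi^{-1}(x)$ is a nonempty convex subset of $x+\Omega'$, and
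$$\pi^{-1}(x_i)=x_i+\Omega_i.$$
The map $\pi$ is piecewise affine and moves points a bounded distance. It is thus a closed surjection with connected fibers. Therefore $\pi^{-1}(W_e)$ is a connected finite union of polyhedra, unbounded when $W_e$ is.

Draw each $U_i$ for the polygon $x_i+\Omega_i$. The map $\pi$ takes its vertices and bounded wires to within $w_i$ of $x_i$. For an edge $e$ leaving $U_i$, the image of its wire starts inside the ring of $e$ and runs to infinity. Cut the wire where the image first reaches the ring. Continue it within $\pi^{-1}(W_e)$, to the corresponding point for the other end of $e$, or to infinity if $e$ leaves $U$. What is kept of the drawing of $U_i$ lies in $\pi^{-1}(S_i)$.

If $x$ is within $w-1$ of $\alpha\Omega$, then $\pi^{-1}(x)$ is within $w-1$ of $\Omega$. This gives (P1).

For (P2), the unit disc at $z$ is mapped into the unit disc at $\pi(z)$. So it meets at most 100 sets $\pi^{-1}(W_e)$ and at most one set $\pi^{-1}(S_i)$. If $z$ is within $w_i$ of $x_i+\Omega_i$, the disc meets no $\pi^{-1}(W_e)$, by (F2). Otherwise it meets at most 100 wires from the drawing of $U_i$. In both cases the total is at most 200. If $z$ is farther than $w$ from $\Omega$, the disc meets no $\pi^{-1}(S_i)$, and the total is at most 100. ■

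### 7.2 The recursion

The blocks of $H$ form a tree. The children of a block are its quadrants and, if it is a socket, the mesh plugged into it. The leaves are the vertices of $H$. Let $V(Q)$ be the set of leaves below $Q$.

At most $6|Q|$ edges leave $V(Q)$. They are at most $4|Q|$ mesh edges, and at most two matching edges at each vertex of the top row of $Q$. If $Q$ is a whole mesh, only the edges to its socket leave $V(Q)$.

A *piece* $P$ is the subtree rooted at a block $Q$, possibly with one proper subtree, the *hole*, removed. We identify $P$ with its set of vertices when speaking of drawings. Define
$$\nu(P)=\sum_{\text{meshes }M\in P,\ M\ne Q}|M|^4,\qquad \|P\|=\max\big(|Q|,\nu(P)^{1/4}\big).$$
Every block of $P$ has side at most $\|P\|$. Hence at most $6\|P\|$ edges enter the hole, and at most $12\|P\|$ edges leave $P$.

A piece other than a single vertex is *heavy* if $\nu(P)^{1/4}\ge|Q|/2$, and *light* otherwise. For a large absolute constant $C$, we assign margin $C\|P\|$ to heavy pieces and single vertices, and margin $16C\|P\|$ to light pieces. The next two lemmas supply floor plans that satisfy the hypothesis of Lemma 7.2 with these margins.

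**Lemma 7.3** *A heavy piece $P$ has a floor plan with $L=O(\|P\|)$ whose parts are single vertices and pieces $P'$ with $\|P'\|\le\|P\|/64$.*

**Proof:** Write $d=\|P\|$. Mark the parent of the hole and all blocks of $P$ with side above $d/64$. There are $O(1)$ of these, because $\nu(P)\le d^4$. Apply Lemma 2.1 with the weights defining $\nu(P)$ and $r=(d/64)^4$. The unmarked components and the marked leaves are the required parts. Their number is $O(1)$, and the number of edges leaving them is $b=O(d)$, with constants independent of $C$. Each part has margin at most $Cd/4$.

Place squares of half-side $\rho=Cd/4+b+2$ along the horizontal axis, with gaps of 3. The $i$th edge gets a ring of half-side $Cd/4+1+i$ in each square whose part it leaves. It also gets a horizontal segment or ray at that height, joining its two rings or running to infinity. Conditions (F1)–(F3) hold. Everything bounded is within $\sqrt2\rho$ of the segment through the centers, and $\sqrt2\rho\le Cd-1$ for large $C$. ■

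**Lemma 7.4** *A light piece $P$ has a floor plan with $L=0$ whose parts are single vertices and heavy pieces $P'$ with $\|P'\|\le\|P\|$.*

**Proof:** If the top block $Q$ of a light piece is a socket, the mesh plugged into it must be the root of the hole, since otherwise $\nu(P)\ge|Q|^4$. So the quadrants of $Q$ partition the vertices of $P$. A nonempty piece $P'$ below a quadrant $Q'$ has $\nu(P')^{1/4}<|Q|/2$, and so $\|P'\|=|Q'|$.

Keep quartering the light pieces. This partitions $Q$ into blocks, called *tiles*, each carrying a heavy piece, a single vertex, or nothing.

Regard $Q$ as part of an infinite lattice. Give each edge that leaves a part a *route* in this lattice, as follows.

1. An edge between two parts is a mesh edge, and is its own route.
2. An edge leaving $V(Q)$ gets a ray from its end. The ray follows the edge if it is a mesh edge, and points upwards otherwise.
3. The remaining edges enter the hole. If the hole is plugged into a socket that was quartered, each gets the upward ray from its end. Otherwise the hole is at or below a tile $T$. There are then at most $6|T|$ such edges, and each lies inside $V(T)$ or is a mesh edge entering $T$. Its route is this mesh edge, if any, and an upward ray from the top row of $T$. We use each column at most six times.

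Each lattice edge is on at most 10 routes. Now draw each lattice vertex as a square of side $16C$, so that a tile $T$ has half-side $8C|T|$. For a nonempty tile, let $S_T$ be the concentric square of half-side $4C|T|+1$.

At most $40|T|$ routes cross the boundary of a tile $T$. Give each its own concentric ring, of integer half-side between $2C|T|$ and $4C|T|$. At each crossing point, add a segment towards the center of $T$, ending at half-side $2C|T|$. Let $W_e$ consist of these rings and segments and the portion of the route of $e$ outside $Q$.

The sets $W_e$ are connected and satisfy (F1) and (F2). Within a tile, segments from different crossing points are at least $C$ apart. So a unit disc meets at most 10 segments and 3 rings in each of at most four tiles, and at most 10 rays outside $Q$. This gives (F3). Everything bounded is within $16C|Q|-1$ of the center of $Q$. ■

**Proof:** (of Theorem 7.1) Decompose $H$ recursively by these two lemmas. By Lemma 7.2, each piece $P$ is pliable with its assigned margin and a value $s(P)$. Here $s=1$ for a single vertex, and
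$$s(P)=L(P)+\sqrt{\textstyle\sum_{\text{parts }P'}s(P')^2}.$$

A heavy piece has $\|P\|\le2\nu(P)^{1/4}$. If a heavy piece $P'$ lies below a heavy piece $P$, then
$$\nu(P')\le(\|P\|/64)^4\le\nu(P)/4.$$
Since $\nu(H)\le N^2$, each branch of the recursion has $O(\log N)$ heavy pieces. The heavy pieces in whose $\nu$ a given mesh $M$ is counted form a chain, and each has $\nu\ge|M|^4$. Therefore
$$\sum_{P\text{ heavy}}\sqrt{\nu(P)}=\sum_M\ \sum_{P\text{ heavy, counting }M}\frac{|M|^4}{\sqrt{\nu(P)}}\le\sum_M2|M|^2=2N.$$
As $L=0$ for light pieces, this gives $\sum_PL(P)^2=O(N)$.

Let $\mathcal H_i$ be the set of heavy pieces with exactly $i$ heavy proper ancestors. The triangle inequality in $\ell_2$, followed by Cauchy–Schwarz, gives
$$s(H)\le\sqrt N+\sum_i\Big(\sum_{P\in\mathcal H_i}L(P)^2\Big)^{1/2}=O(\sqrt{N\log N}).$$

The margin of $H$ is $O(\sqrt N)$. Draw $H$ for a square of side $s(H)$, and replace each wire by a path through the unit grid squares it meets. By (P2) this is a routing. ■

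## 8 Excluded minors, treewidth and tight examples

**Proof:** (of Theorem 3.2) Draw $G$ as in (R4), turn the crossings into vertices, and add edges to connect the components. The result is a planar graph of bounded degree with $O(n)$ vertices, in which $G$ has a routing. By Theorems 6.1 and 7.1, $G$ has a routing in a grid of side $O(\sqrt{n\log n})$. This suffices if $t^2>n$.

Otherwise apply Lemma 2.2 with $r=t^2$. By the case just proved, each union of $O(1)$ parts has a routing in a grid of side $O(t\sqrt{\log t})$. Route the tree of parts by (R5) in an array of side $O(\sqrt n/t)$. Let each edge of $G$ follow the tree between its two parts. Each cell then holds $O(1)$ parts and lies on $O(t)$ paths. Lemma 3.3, with $S=t\sqrt{\log t}$, completes the proof. ■

Our tight examples adapt Leighton's. We use two facts from [8, 4].

* Every layout of the $m\times m$ mesh of trees has total wire length $\Omega(m^2\log^2m)$.
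* The mesh of trees has a routing in a bounded-degree planar graph with $\Theta(m^2\log m)$ vertices, Leighton's tree of meshes, that maps all its vertices to the outer face.

**Proof:** (of the lower bounds in Theorem 1.1) For bounded $t$, take a balanced binary tree. It needs area $\Omega(n)$ and has diameter $O(\log n)$, which gives both bounds.

For large $t$, take the tree of meshes, and join the images of the vertices of the mesh of trees by a balanced binary tree in the outer face. Choose $m$ so that the result has $\Theta(t)$, and at most $t/2$, vertices. Hang $\Theta(n/t)$ copies by their roots from a balanced binary tree, and pad with isolated vertices to reach $n$. This graph is planar, and has bounded degree and treewidth at most $t$.

A layout of it gives a routing of $\Theta(n/t)$ meshes of trees in the same rectangle. So its area is
$$\Omega\big((n/t)\,m^2\log^2m\big)=\Omega(n\log t).$$

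Suppose all its wires have length at most $L$. The vertices of these meshes of trees are mapped to within $O(\log n)$ edges of the root, and hence into a square of side $S=O(L\log n)$. Their paths make $O(S)$ excursions outside this square. Deal crosses to the excursions, and join the ends of each excursion to its cross along a row or a column. This gives a routing inside the square. Hence $S^2=\Omega(n\log t)$, that is, $L=\Omega(\sqrt{n\log t}/\log n)$. ■

## References

[1] I. Abraham, C. Gavoille, A. Gupta, O. Neiman and K. Talwar. Cops, robbers, and threatening skeletons: padded decomposition for minor-free graphs. *SIAM Journal on Computing*, 48, 2019.

[2] N. Alon, P. Seymour and R. Thomas. A separator theorem for nonplanar graphs. *Journal of the American Mathematical Society*, 3, 1990.

[3] F. Aurenhammer, F. Hoffmann and B. Aronov. Minkowski-type theorems and least-squares clustering. *Algorithmica*, 20, 1998.

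[4] S.N. Bhatt and F.T. Leighton. A framework for solving VLSI graph layout problems. *Journal of Computer and System Sciences*, 28, 1984.

[5] N. Garg, H. Saran and V.V. Vazirani. Finding separator cuts in planar graphs within twice the optimal. In *Proceedings, 35th IEEE Symposium on Foundations of Computer Science*, 1994.

[6] J.A. Kelner, J.R. Lee, G.N. Price and S.-H. Teng. Metric uniformization and spectral bounds for graphs. *Geometric and Functional Analysis*, 21, 2011.

[7] P. Klein, S.A. Plotkin and S. Rao. Excluded minors, network decomposition, and multicommodity flow. In *Proceedings, 25th ACM Symposium on Theory of Computing*, 1993.

[8] F.T. Leighton. New lower bound techniques for VLSI. *Mathematical Systems Theory*, 17, 1984. Preliminary version in *Proceedings, 22nd IEEE Symposium on Foundations of Computer Science*, 1981.

[9] C.E. Leiserson. Area-efficient graph layouts (for VLSI). In *Proceedings, 21st IEEE Symposium on Foundations of Computer Science*, 1980.

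[10] R.J. Lipton and R.E. Tarjan. A separator theorem for planar graphs. *SIAM Journal on Applied Mathematics*, 36, 1979.

[11] B.M. Maggs, F. Meyer auf der Heide, B. Vöcking and M. Westermann. Exploiting locality for data management in systems of limited bandwidth. In *Proceedings, 38th IEEE Symposium on Foundations of Computer Science*, 1997.

[12] R.J. McCann. A convexity principle for interacting gases. *Advances in Mathematics*, 128, 1997.

[13] G.L. Miller, S.-H. Teng, W. Thurston and S.A. Vavasis. Separators for sphere-packings and nearest neighbor graphs. *Journal of the ACM*, 44, 1997.

[14] J.-J. Moreau. Proximité et dualité dans un espace hilbertien. *Bulletin de la Société Mathématique de France*, 93, 1965.

[15] M.S. Paterson, W.L. Ruzzo and L. Snyder. Bounds on minimax edge length for complete binary trees. In *Proceedings, 13th ACM Symposium on Theory of Computing*, 1981.

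[16] B. Rodin and D. Sullivan. The convergence of circle packings to the Riemann mapping. *Journal of Differential Geometry*, 26, 1987.

[17] J. Ruppert. A Delaunay refinement algorithm for quality 2-dimensional mesh generation. *Journal of Algorithms*, 18, 1995.

[18] C.D. Thompson. Area-time complexity for VLSI. In *Proceedings, 11th ACM Symposium on Theory of Computing*, 1979.

[19] L.G. Valiant. Universality considerations in VLSI circuits. *IEEE Transactions on Computers*, C-30, 1981.

[20] D.R. Wood and J.A. Telle. Planar decompositions and the crossing number of graphs with an excluded minor. *New York Journal of Mathematics*, 13, 2007.
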